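# Exponentially High-Order Tie-Breaking in Opinion Bifurcations and Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonlinear opinion dynamics, the option favored by a small input is predicted by its inner product with a centrality vector. We study how far this rule can be improved to cover inputs for which the product vanishes. For identical agents with tanh saturation and constant attention, we construct unweighted planar graphs with $N$ agents and maximum degree three on which an input to two agents unfolds the pitchfork at order exactly $3^{(N-1)/16}$ in its magnitude. At a simple eigenvalue of any network, the order, if finite, is at most $2^{O(N\log N)}$. For cooperating agents on undirected graphs with rational data, finding the option favored in the small-input limit is polynomial-time Turing equivalent to PosSLP, the sign problem for arithmetic circuits. Choosing input signs to favor a given option is NP-hard. Both hardness results extend to agreement cascades in a limit of strong attention feedback, small input and near-critical attention.

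## I. Introduction

A group of agents often receives conflicting evidence. A designer who wants to predict or steer its decision needs a rule that converts the distributed evidence into an outcome, preferably one that is easy to compute from the communication graph.

For the nonlinear opinion dynamics of [2], Bizyaeva, Sorochkin, Franci and Leonard [1] give such a rule, building on [3], [4]. Opinions form in a pitchfork bifurcation, and an input $b$ unfolds it according to the sign of $\langle w,b\rangle$, where $w$ is a centrality eigenvector. They express cascade thresholds through the same quantity. Later work studies how constraints redistribute centrality [5] and bounds the domain on which the underlying reduction is valid [6]. When $\langle w,b\rangle=0$, Section IV of [1] asserts that there is no unfolding. This is true to first order but false in general. We know of no earlier bound on the order at which such a tie is broken.

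We determine the worst-case order up to a logarithmic factor in the exponent. At constant attention it can be exponential in the number $N$ of agents, and at a simple eigenvalue it is either infinite or at most $2^{O(N\log N)}$. Thus no Taylor correction of subexponential order completes the centrality rule. We also show that, for cooperating agents on undirected graphs with rational data, finding the favored option is exactly as hard as PosSLP, the problem that captures polynomial-time computation with exact real arithmetic [7]. Under strong feedback near critical attention, our examples of odd depth produce cascades toward the option opposite to the one favored at constant attention.

Hardness is known for majority dynamics on directed graphs [8], and weighted symmetric Hopfield networks can simulate space-bounded computation [9]. Those results use long sequences of switches. Here the computation takes place in a Taylor coefficient at the neutral state, on an unweighted undirected graph. Encoding arithmetic circuits in fixed points follows the spirit of [10], and repeated powering is a standard source of high multiplicity. We also use two-fold covers [11], their anti-synchrony subspaces (see [12]), and Gabrielov's multiplicity estimate [13]. The main new ingredient is a small graph that transmits no linear signal for any parameter values, but does transmit the cube of its input.

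Section II gives the model and Section III defines the order of an unfolding. Section IV treats constant attention and Section V treats cascades.

## II. Opinion Dynamics Model

Let $A$ be the adjacency matrix of a graph on $N$ agents, and let $M=\alpha I+\gamma A$ with $\alpha\ge0$ and $\gamma\ne0$. Agent $i$ favors option 1 if $x_i>0$ and option 2 if $x_i<0$. Its attention is $u+a_i$. The model of [1] is

$$
\begin{aligned}
\dot x&=-dx+(u\mathbf 1+a)\odot\tanh(Mx)+b,\\
\tau\dot a&=-a+\kappa H\big((I+A)x^2\big),\qquad H(y)=\frac{y^n}{y_{th}^n+y^n}.
\end{aligned}\tag{1}
$$

Here $d,\tau,y_{th}>0$, $\kappa\ge0$, and $n\ge1$ is an integer. Scalar functions, powers, inequalities and the product $\odot$ act entrywise on vectors. *Constant attention* means $\kappa=0$ and $a=0$.

Throughout, $\lambda$ is an algebraically simple real eigenvalue of $A$ with $\mu=\alpha+\gamma\lambda>0$. Its right and left eigenvectors $v,w$ satisfy $\langle w,v\rangle=1$. Put $u^*=d/\mu$ and $J=u^*M-dI$. On a connected undirected graph we take $v=w$. The *agreement regime* is $\gamma>0$, $\lambda=\lambda_{\max}$, $v>0$. The *disagreement regime* is $\gamma<0$, $\lambda=\lambda_{\min}$.

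**Proposition II.1** ([1, Theorems IV.1 and IV.2]). *In either regime, with constant attention and $b=0$, the origin undergoes a supercritical pitchfork bifurcation at $u^*$ with branches tangent to $v$. To first order, the input enters the reduced equation through $\langle w,b\rangle$.*

We study inputs $sb$ as $s\downarrow0$, holding fixed $\kappa$ and the *feedback gain*

$$\nu=\kappa s^{2n-2}/y_{th}^n .$$

For $n=1$ this fixes $y_{th}$. For $n\ge2$, $y_{th}$ shrinks with the input. Constant attention corresponds to $\nu=0$. For $0\le y=O(s^2)$,

$$\kappa H(y)=\nu s^{2-2n}y^n\big(1+O(s^2)\big)=O(y),\qquad \kappa H'(y)=O(1).\tag{2}$$

Constants in estimates as $s\downarrow0$ may depend on the graph and the fixed parameters, but not on $s$ or on time.

## III. Lyapunov–Schmidt Reduction

Let attention be constant and write $F(x,u,b)=-dx+u\tanh(Mx)+b$. Since $J$ is invertible on $w^\perp$, the equations

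$$F(x,u,b)=fv,\qquad\langle w,x\rangle=z\tag{3}$$

determine $x$ and $f$ as analytic functions of $(z,u,b)$ near $(0,u^*,0)$. Equilibria are the zeros of the reduced function $f$ [14].

We have $f(z,u,0)=\mu(u-u^*)z+O(z^3)$, which has a nondegenerate saddle at $(0,u^*)$. For small $b$, the function $f(\cdot,\cdot,b)$ therefore has a unique nearby critical point. We call its critical value $\beta(b)$ the *bias*. It is analytic in $b$. By the Morse lemma with parameters,

$$f=\beta(b)+\mu\tilde z\tilde u,$$

in coordinates $(\tilde z,\tilde u)$ that agree with $(z,u-u^*)$ to first order at $b=0$. So the branches cross exactly when $\beta=0$. Otherwise the low-attention branch continues along $+v$ if $\beta>0$, and along $-v$ if $\beta<0$.

We say that $b$ *unfolds the pitchfork at order $K$* if $\beta(sb)=\beta_Ks^K+O(s^{K+1})$ with $\beta_K\neq0$. In the agreement regime, $b$ *favors option 1* if $\beta_K>0$ and *option 2* if $\beta_K<0$.

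**Lemma III.1** (Bias from a Residual). *Let $\hat x(u,s)$ and $E(u,s)$ be analytic near $(u^*,0)$, with $\hat x(u,0)=0$ and $F(\hat x,u,sb)=s^KE$, where $K\ge1$. Then*

$$\beta(sb)=\langle w,E(u^*,0)\rangle s^K+O(s^{K+1}).$$

*Proof.* Put $\hat z=\langle w,\hat x\rangle$ and let $(x,f_0)$ solve (3) at $(\hat z,u,sb)$. The pair $(\hat x,0)$ solves (3) up to $O(s^K)$, so $x-\hat x=O(s^K)$. Since $w^TJ=0$,

$$f_0=\langle w,F(x,u,sb)\rangle=s^K\big(\langle w,E\rangle+O(|s|+|u-u^*|)\big).$$

The substitution $z=\hat z+\zeta$ preserves critical values. It gives $f=f_0(u,s)+\zeta f_1(\zeta,u,s)$, where $\partial_uf_1=\mu$ at the base point. At the critical point,

$$\partial_uf_0+\zeta\partial_uf_1=0,\qquad f_1+\zeta\partial_\zeta f_1=0.$$

The first equation gives $\zeta=O(s^K)$, and the second gives $f_1=O(s^K)$. Hence $\beta=f_0+O(s^{2K})$, evaluated at $u=u^*+O(s)$. ∎

Taking $\hat x=0$ recovers $\beta_1=\langle w,b\rangle$. Higher orders already occur on the three-agent path of [1, Fig. 1], where $d=\alpha=\gamma=1$. The eigenvector $b=(1,-\sqrt2,1)$ has $\langle w,b\rangle=0$ and $\langle w,b^3\rangle=-1$. With $\hat x=sb/(1+u(\sqrt2-1))$, the lemma shows that it unfolds the pitchfork at order three.

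**Lemma III.2** (Equations for the Bias). *The bias $\beta(sb)$ is a coordinate of an analytic curve $Z(s)=(x,\sigma,u,\beta,\psi)$ that solves*

$$
\begin{gathered}
-dx+u\sigma+sb=\beta v,\qquad Mx=\operatorname{artanh}\sigma,\\
uM^T\big((\mathbf 1-\sigma^2)\odot\psi\big)=d\psi,\qquad\langle\psi,\sigma\rangle=0,\qquad\langle\psi,v\rangle=1.
\end{gathered}\tag{4}
$$

*The Jacobian of (4) in $Z$ is invertible at $Z(0)=(0,0,u^*,0,w)$.*

*Proof.* Let $\sigma=\tanh(Mx)$. Let $\psi$ be the unique vector near $w$ with $\langle\psi,v\rangle=1$ and $\psi^TF_x=0$ on $w^\perp$. Differentiating (3) gives $f_z=\psi^TF_xv$ and $f_u=\langle\psi,\sigma\rangle$. Both vanish at the critical point, which yields (4).

A vector in the kernel of the Jacobian satisfies $\delta\sigma=M\delta x$ and

$$J\delta x=\delta\beta\,v,\quad\langle w,\delta x\rangle=0,\quad J^T\delta\psi=-\mu\,\delta u\,w,\quad\langle\delta\psi,v\rangle=0.$$

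Pairing the first equation with $w$ and the third with $v$ gives $\delta\beta=\delta u=0$. Simplicity of $\lambda$ then gives $\delta x=\delta\psi=0$. ∎

## IV. Constant Attention: Order and Complexity of Tie-Breaking

In this section we build graphs whose bias evaluates an arithmetic circuit. The first three lemmas also cover attention feedback, for use in Section V.

A *circuit of depth $m$* is a sequence of matrices $W_k\in\{0,\pm1\}^{N_{k+1}\times N_k}$, $1\le k<m$, with $N_m=1$ and

$$W_kW_k^TW_k=\omega_kW_k\tag{5}$$

for some scalars $\omega_k$. It computes the polynomial $P=P_m$ defined by

$$P_1=\theta\in\mathbb R^{N_1},\qquad P_{k+1}=W_kP_k^3 .$$

A *gate* is a signed graph with an input node $p$, an output node $q$, and two interior paths $1-2-3$ and $1'-2'-3'$. Its remaining edges are

$$\{p,2\},\quad\{p,3'\},\quad\{q,2'\},\quad\{q,3\}.$$

Only $\{q,3\}$ is negative. Layer $k$ consists of $N_k$ gates. When $(W_k)_{ij}\ne0$, an edge of that sign joins the output of gate $j$ in layer $k$ to the input of gate $i$ in layer $k+1$. We require the resulting signed graph to be connected. Let $B$ be its signed adjacency matrix and $q_*$ its last output.

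The communication graph $G$ has two agents $i^\pm$ for each node $i$. A positive edge $ij$ becomes $i^+j^+$ and $i^-j^-$. A negative edge becomes $i^+j^-$ and $i^-j^+$. Finally, one extra agent $o$ is joined to $q_*^+$ alone. Each gate becomes a 12-cycle with four pendant agents. The graph $G$ is unweighted, connected and bipartite, with all gate inputs in one class.

The *lift* of a state $(\xi,a)$ of the signed graph is given by $x_{i^\pm}=\pm\xi_i$, $a_{i^\pm}=a_i$ and $x_o=a_o=0$. We regard $\theta$ as a vector supported on the inputs of layer 1, and write $b_\theta$ for its lift. If $(\xi,a)$ solves

$$
\begin{aligned}
\dot\xi&=-d\xi+(u\mathbf 1+a)\odot\tanh\big((\alpha I+\gamma B)\xi\big)+s\theta,\\
\tau\dot a&=-a+\kappa H\big((I+|B|)\xi^2\big),
\end{aligned}\tag{6}
$$

where $|B|$ is the entrywise absolute value, then its lift satisfies (1) with input $sb_\theta$ at every agent except $o$.

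We work in the agreement regime on $G$, with $u$ near $u^*$. Put $\ell=(d/u-\alpha)/\gamma$, which equals $\lambda$ at $u^*$. By Perron–Frobenius, $\lambda$ exceeds the spectral radius of $G-o$. That graph contains a cycle, and its spectrum contains the spectrum of $B$. Hence $\ell>2$ and $\ell I-B$ is positive definite.

Let $R=(\ell I-A_3)^{-1}$, where $A_3$ is the adjacency matrix of the path $1-2-3$. With $\Delta=\ell(\ell^2-2)$,

$$r:=\Delta Re_2=(\ell,\ell^2,\ell),\qquad r':=\Delta Re_3=(1,\ell,\ell^2-1).$$

Put $\eta=\ell-R_{22}-R_{33}$. The inputs of layer $k$ and all nodes of earlier layers are *upstream of $k$*. The outputs of layer $k$ and all nodes of later layers are *downstream of $k$*.

**Lemma IV.1** (No Linear Transmission). *For each $k$ there is an orthogonal projection $\Pi_k$ that commutes with $B$, fixes $e_j$ for $j$ downstream of $k$, and annihilates $e_i$ for $i$ upstream of $k$. Moreover, $\eta>0$, $\eta^2>\omega_k$ for $k<m$, and $v_{i^+}=v_{i^-}$ for $i$ upstream of $m$. In particular $\langle v,b_\theta\rangle=0$.*

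*Proof.* Eliminate the interior nodes of a gate from $\ell I-B$. The Schur complement has diagonal entries $\eta$ at $p$ and $q$, and its $(p,q)$ entry is $R_{23}-R_{32}=0$. Doing this throughout layer $k$ shows that $(\ell I-B)^{-1}_{ij}=0$ for $i$ upstream and $j$ downstream. This identity also holds for all large $\ell$, so $(B^l)_{ij}=0$ for all $l\ge0$. Let $\Pi_k$ project onto the span of the vectors $B^le_j$ with $j$ downstream.

Eliminating all interior nodes leaves a positive definite matrix with diagonal entries $\eta$ and principal blocks

$$\begin{pmatrix}\eta I&-W_k^T\\-W_k&\eta I\end{pmatrix}.$$

Thus $\eta>0$ and $\eta^2>\|W_k\|^2=\omega_k$. Finally, the vector $(v_{i^+}-v_{i^-})_i$ equals $v_o(\lambda I-B)^{-1}e_{q_*}$, which vanishes upstream of $m$. ∎

**Lemma IV.2** (Attenuation). *Fix $\theta$ and $\nu\ge0$. For small $s$, the solution of (6) from the origin has $\xi=O(s)$ and $a=O(s^2)$. It converges to an equilibrium at an exponential rate independent of $s$. At every node $j$ downstream of $k$,*

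$$\sup_{t\ge0}|\xi_j(t)|=O(s^{3^k}).$$

*Proof.* With $y=(\alpha I+\gamma B)\xi$, write

$$\dot\xi=-u\gamma(\ell I-B)\xi+s\theta+\mathcal N,\qquad\mathcal N=a\odot\tanh y+u(\tanh y-y).\tag{7}$$

The linear part of (6) is symmetric and negative definite. By (2), the set $\|\xi\|\le C_1s$, $\|a\|\le C_2s^2$ is forward invariant for suitable $C_1,C_2$, and the nonlinear terms have Lipschitz constant $O(s)$ on it. The flow therefore contracts this set, which proves the first two claims.

Put $\Pi_0=I$ and $\epsilon_k=\sup_t\|\Pi_k\xi\|$. For $k\ge1$, apply $\Pi_k$ to (7). This removes $s\theta$ and the upstream entries of $\mathcal N$. At a downstream node, $y_j=\langle e_j,(\alpha I+\gamma B)\Pi_k\xi\rangle=O(\epsilon_k)$, so $\mathcal N_j=O(s^2\epsilon_k)$.

An interior node $i$ of layer $k$ has all its neighbors in that layer, where $\xi=O(\epsilon_{k-1})$. Hence $a_i=O(\epsilon_{k-1}^2)$ and $\mathcal N_i=O(\epsilon_{k-1}^3)$. Variation of constants gives $\epsilon_k=O(s^2\epsilon_k+\epsilon_{k-1}^3)$, and the bound follows by induction. ∎

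**Lemma IV.3** (Gates Compute Cubes). *In each of the following cases, the equilibrium of Lemma IV.2 satisfies*

$$\xi_{q_*}=C\,P(\theta)^3s^{3^m}+O(s^{3^m+2}).$$

***A.*** *If $\nu=0$, this holds with $C>0$.*

***B.*** *If $m$ is odd, $\theta\in\{\pm1\}^{N_1}$ and $\nu$ is sufficiently large, this holds with $C<0$.*

*Proof.* Let $X_k$ and $Y_k$ be the vectors of input and output values in layer $k$. By (7) and the Schur complement above,

$$X_1=\frac{s\theta}{u\gamma\eta}+O(s^3).$$

At a node without external input, inverting tanh gives $(B\xi)_i=\ell\xi_i+\phi_i$, where

$$\phi_i=c\,\xi_i^3-c'a_i\xi_i+O\big(|\xi_i|(\xi_i^2+a_i)^2\big),\qquad c=\frac{d^3}{3\gamma u^3},\quad c'=\frac d{\gamma u^2}.$$

Consider one gate in layer $k$ and put $\epsilon=s^{3^{k-1}}$. Its input is $X=O(\epsilon)$ and its output is $Y=O(\epsilon^3)$. Write $\phi,\phi'$ for the nonlinear terms on its two paths. The opinions on those paths are

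$$
\begin{aligned}
R(Xe_2-Ye_3-\phi)&=Xr/\Delta+O(\epsilon^3),\\
R(Xe_3+Ye_2-\phi')&=Xr'/\Delta+O(\epsilon^3).
\end{aligned}
$$

Up to $O(\epsilon^4)$, the sums of squares entering their attention are $X^2h/\Delta^2$ and $X^2h'/\Delta^2$, where

$$
\begin{aligned}
h&=(\ell^4+\ell^2,\ \ell^4+2\ell^2+\Delta^2,\ \ell^4+\ell^2),\\
h'&=(\ell^2+1,\ \ell^4-\ell^2+2,\ \ell^4-\ell^2+1+\Delta^2).
\end{aligned}
$$

The interior nodes contribute $(R_{22}+R_{33})X+O(\epsilon^3)$ to $(B\xi)_p$. By (2), their contribution to $(B\xi)_q$ is

$$
\begin{aligned}
\xi_{2'}-\xi_3&=(R_{22}+R_{33})Y+\Delta^{-1}\big(\langle r',\phi\rangle-\langle r,\phi'\rangle\big)\\
&=(R_{22}+R_{33})Y+\Gamma X^3-\nu\Gamma's^{2-2n}X^{2n+1}+O(s^2\epsilon^3),
\end{aligned}\tag{8}
$$

with

$$
\begin{aligned}
\Gamma&=c\Delta^{-4}\langle r\odot r',r^2-r'^2\rangle=3c\Delta^{-4}\ell^3(\ell^2-1)>0,\\
\Gamma'&=c'\Delta^{-2n-2}\langle r\odot r',h^n-h'^n\rangle.
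\end{aligned}
$$

We have $r\odot r'=\ell(1,1,0)+(\ell^3-\ell)(0,1,1)$. Since $h_1>h_1'$, $h_2>h_2'$, $h_2>h_3'$ and $h_3>h_2'$, also $\Gamma'>0$.

Within the stated error, the two nonlinear terms of (8) equal $\Gamma_kX^3$ for a constant $\Gamma_k$:

- In case A, $\Gamma_k=\Gamma>0$ for all $k$.
- In case B with $n=1$, $\Gamma_k=\Gamma-\nu\Gamma'<0$ for all $k$.
- In case B with $n\ge2$, $\Gamma_1=\Gamma-\nu\Gamma'(u\gamma\eta)^{2-2n}<0$. For $k\ge2$ we have $X=O(s^3)$, so $\Gamma_k=\Gamma$.

Thus $\prod_k\Gamma_k$ is positive in case A and negative in case B.

At the outputs of layer $k$ and the inputs of layer $k+1$, we have $\phi_i=O(s^{3^k+2})$. Up to errors of that size, their equations are

$$\eta Y_k-W_k^TX_{k+1}=\Gamma_kX_k^3,\qquad\eta X_{k+1}=W_kY_k .$$

Using (5), we obtain

$$X_{k+1}=\frac{\Gamma_k}{\eta^2-\omega_k}W_kX_k^3+O(s^{3^k+2}),\qquad Y_m=\frac{\Gamma_m}\eta X_m^3+O(s^{3^m+2}).$$

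The denominators are positive by Lemma IV.1. Induction gives the expansion, with $\operatorname{sign}C=\operatorname{sign}\prod_k\Gamma_k$. ∎

**Theorem IV.4** (The Bias Evaluates the Circuit). *Let attention be constant, with any $d,\gamma>0$ and $\alpha\ge0$. On the graph of a circuit of depth $m$, there is $C>0$ such that*

$$\beta(sb_\theta)=C\,P(\theta)^3s^{3^m}+O(s^{3^m+1}).$$

*Proof.* By the implicit function theorem, the equilibrium of (6) is analytic in $(u,s)$ near $(u^*,0)$. Its lift $\hat x$ satisfies $F(\hat x,u,sb_\theta)=u\tanh(\gamma\xi_{q_*})e_o$. Since $v_o>0$, Lemmas IV.3A and III.1 give the result. ∎

**Corollary IV.4.1** (Exponential Order). *For every $m\ge1$ there is a connected planar bipartite graph, with $N=16m+1$ agents and maximum degree three, on which an input $e_i-e_j$ unfolds the pitchfork at order exactly $3^{(N-1)/16}$. This holds at constant attention in both regimes, for all $d>0$, $\alpha\ge0$ and $\gamma\ne0$.*

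*Proof.* Take every $W_k=(1)$ and $\theta=1$, so that $P=1$. Consecutive 12-cycles are joined by two edges, so drawing them concentrically gives a planar embedding. Theorem IV.4 covers $\gamma>0$. Negating the opinions in the bipartition class that does not contain the gate inputs replaces $\gamma$ by $-\gamma$ and preserves $b_\theta$. This covers $\gamma<0$. ∎

The next theorem shows that no example can do much better.

**Theorem IV.5** (Upper Bound). *Let $A$ be any real $N\times N$ matrix, with $\lambda$ as in Section II. For every $b$, either $\beta(sb)\equiv0$ or the order of the unfolding is at most $2^{O(N\log N)}$, with an absolute implied constant.*

*Proof.* We use the following consequence of [13, Theorem 3]. Let a polynomial and a polynomial vector field on $\mathbb C^D$ have degrees at most $L\ge D$. If the polynomial does not vanish identically on the trajectory through a nonsingular point, then it vanishes there to order at most $D(2DL)^{2D}$.

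Differentiate (4) in $s$, and multiply the equation containing $\operatorname{artanh}\sigma_i$ by $1-\sigma_i^2$. This gives $\mathcal J(Z)\,dZ/ds=-(b,0)$. The matrix $\mathcal J$ has size $3N+2$ and polynomial entries of degree at most three. Hence $(s,Z(s))$ is a reparametrized trajectory of the vector field

$$\big(\det\mathcal J,\ -\operatorname{adj}(\mathcal J)(b,0)\big).$$

Its first component is nonzero at $s=0$ by Lemma III.2. Apply the estimate to the coordinate $\beta$, with $D=3N+3$ and $L=9N+6$. ∎

We now turn to algorithms. A *straight-line program* computes a polynomial from $1$ and variables $\theta_1,\dots,\theta_\rho$ by additions, subtractions and multiplications. PosSLP asks whether a program without variables outputs a positive integer.

**Lemma IV.6** (Compilation). *Suppose a straight-line program computes a polynomial $Q$ with no zeros on $\{\pm1\}^\rho$, where $\rho\ge0$. In polynomial time one can construct a circuit of odd depth $m\ge3$ with*

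$$\operatorname{sign}P(1,\theta_1,\dots,\theta_\rho)=\operatorname{sign}Q(\theta_1,\dots,\theta_\rho)\quad\text{on }\{\pm1\}^\rho.$$

*Proof.* Put $\theta_0=1$ and write the instructions as $\theta_l=\theta_i\circ\theta_j$, for $l>\rho$ and $i,j<l$. Define a cubic map $T_l$ on $(y_0,\dots,y_{l-1})$. It multiplies each coordinate by $y_0^2$ and appends $y_0^2(y_i\pm y_j)$ or $y_0y_iy_j$, according to the instruction. It sends positive multiples of $(\theta_0,\dots,\theta_{l-1})$ to positive multiples of $(\theta_0,\dots,\theta_l)$.

Apply the identity

$$24xyz=(x+y+z)^3-(x+y-z)^3-(x-y+z)^3+(x-y-z)^3$$

to each monomial separately. This gives $24T_l(y)=U_l(L_ly)^3$. The entries of $L_l$ are integers in $[-3,3]$, and each column of $U_l$ has one nonzero entry, equal to $\pm1$. Take as the $W_k$ the matrices $I$, $L_{\rho+1}$, the successive products $L_{l+1}U_l$, and the last row of the last $U_l$. Cubing fixes $\pm1$, so this sequence computes a positive multiple of $Q$.

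Make three copies of every gate in the intermediate layers. Each matrix entry can then be split into entries in $\{0,\pm1\}$.

The last matrix has one row and so satisfies (5). To each other matrix, append rows with two entries $\pm1$ until its columns are orthogonal. Then append unit rows until its nonzero columns have equal norms, which gives (5). The added gates receive zero columns in the next matrix, so the padding does not compound.

Delete the gates not connected to the last one. This preserves (5) and $P$. If the depth is even, append the matrix $(1)$. ∎

**Theorem IV.7** (Complexity). *Consider the agreement regime at constant attention, on connected undirected graphs with rational parameters and inputs.*

***A.*** *Deciding whether $b$ favors option 1 is polynomial-time Turing equivalent to PosSLP. Hardness holds even for $b=e_i-e_j$.*

***B.*** *Given $b_0,\dots,b_\rho\in\{0,\pm1\}^N$, it is NP-hard to decide whether some input $b_0\pm b_1\pm\dots\pm b_\rho$ favors option 1.*

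*Both hardness statements hold for every fixed choice of $d,\alpha,\gamma$.*

*Proof.* For hardness in A, apply Lemma IV.6 and Theorem IV.4 to $2Q-1$, where $Q$ is the given integer. For B, take a 3-CNF formula, represent its literals by $\pm\theta_j$, and use

$$Q=1-2\sum_{\text{clauses}}\ \prod_{\text{literals }y}(1-y).$$

This is positive on satisfying assignments and negative on the others.

It remains to solve A with a PosSLP oracle. By [7, Proposition 1.1], it suffices to use polynomially many exact operations $+,-,\times,\div$ and comparisons, starting from $0$ and $1$. Below, "poly" denotes a fixed polynomial in the input length, which may change between occurrences.

We first bound a nonzero leading coefficient $\beta_K$ from below. Rescale so that $v_1=1$ and $w=v/\|v\|^2$, which multiplies $\beta$ by a positive constant. By Cramer's rule, the entries of $v$, $Z(0)$ and the inverse Jacobian of Lemma III.2 lie in $\mathbb Q(\lambda)$ and have polynomial logarithmic height. With $\zeta=Z-Z(0)$, system (4) becomes

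$$\zeta=s\zeta_1+\mathcal T(\zeta).\tag{9}$$

Here $\mathcal T$ is a linear combination of monomials of degrees two to four and of the functions $\operatorname{artanh}\sigma_i-\sigma_i$. Its coefficients and the entries of $\zeta_1$ have a common denominator $D\le2^{\rm poly}$, and all their conjugates have modulus at most $2^{\rm poly}$.

Write $\zeta=\sum_j\zeta_js^j$. Induction in (9) shows that the entries of $(D\,K!)^{2j-1}\zeta_j$ are algebraic integers for $j\le K$. Every conjugate of (9) is a contraction on a small complex ball for $|s|\le\varrho$, with $\varrho=2^{-\rm poly}$. By Cauchy's estimate, the conjugates of the entries of $\zeta_j$ have modulus at most $\varrho^{-j}$. A nonzero algebraic integer has norm of modulus at least one, and $[\mathbb Q(\lambda):\mathbb Q]\le N$. Hence

$$|\beta_K|\ge\big((D\,K!)^{2K}\varrho^{-K}\big)^{-N}\ge2^{-2^{\rm poly}},$$

where the last step uses Theorem IV.5.

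For $s\le\varrho/2$, the terms of $\beta(sb)$ beyond order $K$ total at most $2(s/\varrho)^{K+1}$. Repeated squaring therefore produces a number $s_0=2^{-2^{\rm poly}}$ with the following property. Either $\beta(sb)\equiv0$, or $\beta(s_0b)$ has the sign of $\beta_K$ and modulus at least $2^{-2^{\rm poly}}$. So it suffices to compute $\beta(s_0b)$ to error $2^{-2^{\rm poly}}$.

Such accuracy takes polynomially many operations for $\lambda$, by root isolation followed by Newton's method. The same holds for logarithms on $[1/2,2]$, and hence for artanh near zero, by the arithmetic–geometric mean method [15]. Specifically, subtract two instances of

$$\ln(4/\varepsilon)=\frac\pi{2\operatorname{AGM}(1,\varepsilon)}+O\big(\varepsilon^2\ln(1/\varepsilon)\big),$$

with $\varepsilon=2^{-2^{\rm poly}}$. The iterations for the mean and for $\pi$ take polynomially many steps. Each square root is found by binary search for the exponent of its argument, followed by Newton's method.

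Now apply Newton's method to (4) at $s_0$, starting from an approximation of $Z(0)$ and using these values to accuracy $\delta$. The errors satisfy

$$\varepsilon_0\le2^{\rm poly}(s_0+\delta),\qquad\varepsilon_{j+1}\le2^{\rm poly}(\varepsilon_j^2+\delta).$$

With $\delta=2^{-2^{\rm poly}}$, polynomially many steps give the required accuracy. ∎

Outside ties, these problems are easy: the sign of $\langle v,b\rangle$ answers A, and aligning each $\pm b_j$ with $v$ answers B. The difficulty lies entirely in the inputs that the centrality rule leaves undecided.

## V. Dynamic Attention: Cascades from Tied Inputs

In this section we show that the same high-order term determines the outcome of a cascade from the neutral state. For $u<u^*$ and zero input, that state is exponentially stable [1, Lemma V.1]. Although $\langle v,b_\theta\rangle=0$, the input $sb_\theta$ drives every opinion to a size that does not shrink with $s$.

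**Theorem V.1** (Direction of the Cascade). *Let $G$ come from a circuit of odd depth $m\ge3$, and let $\theta\in\{\pm1\}^{N_1}$ satisfy $P(\theta)\ne0$. Fix $d,\gamma,\kappa,\tau>0$, $\alpha\ge0$ and an integer $n\ge1$, and put $\vartheta=\frac12\sqrt{\kappa/(d\mu)}$. Take $\nu$ sufficiently large, then $s>0$ sufficiently small, then $u\le u^*$ sufficiently close to $u^*$. The solution of (1) with input $sb_\theta$ and $x(0)=a(0)=0$ satisfies*

$$-\operatorname{sign}(P(\theta))\,x(t)\ge\vartheta v\quad\text{for all large }t.$$

*Proof.* By oddness we may assume $P(\theta)<0$. Put $K=3^m$ and $b=b_\theta$. We take $u=u^*$ until the last paragraph.

*Step 1: the slow flow.* Let $\chi$ be the lift of $(u^*\gamma)^{-1}(\lambda I-B)^{-1}\theta$. By Lemma IV.1, it is supported on the inputs and interior agents of layer 1, and $J\chi=-b$. Since $u^*M\chi=d\chi-b$, the vector $M\chi$ is supported there too. The entries of $R$ are positive, so the nonzero values of $\chi$ on the closed neighborhood of any such agent share one sign. On layer 1 we have $v_{i^+}=v_{i^-}$, and hence $\langle v,\chi\rangle=0$.

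Fix $z_0>0$ so large that

$$\chi+zv\ge\mathbf 1,\qquad0<M(\chi+zv)\le\sqrt3\,\mu(\chi+zv)\qquad(z\ge z_0).\tag{10}$$

In the variables $x=s\tilde x$ and $a=s^2\tilde a$, system (1) is smooth at $s=0$ and reads

$$
\begin{aligned}
\dot{\tilde x}&=J(\tilde x-\chi)+s^2\big(\tilde a\odot M\tilde x-\tfrac{u^*}3(M\tilde x)^3\big)+O(s^4),\\
\tau\dot{\tilde a}&=-\tilde a+\nu\big((I+A)\tilde x^2\big)^n+O(s^2).
\end{aligned}
$$

At $s=0$, the coordinate $z=\langle v,\tilde x\rangle$ is conserved. Every trajectory then converges exponentially to the normally attracting curve of equilibria

$$\tilde x=\chi+zv,\qquad\tilde a=\nu h(z)^n,\qquad h(z)=(I+A)(\chi+zv)^2.$$

By Fenichel's theorem [16], a compact part of this curve persists for small $s$ as a $C^2$-close locally invariant curve, which attracts at a uniform exponential rate. Thus, while $|z|\le z_0+1$, our trajectory is within $O(s^2+e^{-ct})$ of the displayed curve, for some $c>0$, and

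$$\dot z=s^2\big(g(z,s)+O(e^{-ct})\big).\tag{11}$$

Here $g$ is $C^1$ and

$$g(z,0)=\nu\langle v\odot h^n,M\chi+\mu zv\rangle-\tfrac{u^*}3\langle v,(M\chi+\mu zv)^3\rangle.$$

For $i^+$ in the support of $\chi$, we have $h_{i^+}-h_{i^-}=4z\sum_jv_j\chi_j$, summed over the closed neighborhood of $i^+$. For $z>0$ this has the sign of $(M\chi)_{i^+}$. Pairing $i^+$ with $i^-$ gives $\langle v\odot h^n,M\chi\rangle\ge0$ for $z\ge0$, with equality at $z=0$.

Since $\|\chi+zv\|^2=\|\chi\|^2+z^2$, the first term of $g(z,0)$ is at least a positive constant times $\nu z(1+z^2)$. The second term is a cubic in $z$ that does not involve $\nu$, and the same pairing shows that it vanishes at $z=0$. So for large $\nu$ we have $g(0,0)=0$ and $g(z,0)\ge z$ for $z\ge0$. We also require $\nu>2d\mu$.

Consequently there is $z_1>0$ such that, for small $s$, the function $g(\cdot,s)$ increases on $[-z_1,z_1]$ and exceeds $z_1/2$ on $[z_1,z_0+1]$.

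*Step 2: the direction of departure.* Let $T=C_0\ln(1/s)$. Choose $C_0$ so that the exponential transients in (11) and Lemma IV.2 are $O(s^{K+1})$ for $t\ge T$. By (11), $z(T)=O(s^2T)$.

The lift of the trajectory in Lemma IV.2 solves (1) up to an error $O(s^K)$. The linear part of (1) is symmetric and negative semidefinite. Both trajectories have $x=O(s)$ and $a=O(s^2)$ on $[0,T]$, where the nonlinear terms have Lipschitz constant $O(s)$. By Gronwall's inequality, $(x,a)(T)$ is within $O(Ts^K)$ of the lifted equilibrium.

Because $v^TJ=0$, the quantity $\langle v,\dot x\rangle$, as a function of the state, also has Lipschitz constant $O(s)$ in that region. Therefore

$$s\dot z(T)=v_ou^*\tanh(\gamma\xi_{q_*})+O(Ts^{K+1})=C_*s^K(1+o(1)),$$

with $C_*>0$ by Lemma IV.3B. It follows from (11) and Step 1 that $g(z,s)\ge\frac12C_*s^{K-3}$ on $[z(T),z_0+1]$. This dominates the error in (11) for $t\ge T$. So $z$ reaches $z_0+1$ at a finite time $T_1>T$.

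*Step 3: growth.* For $z\in[z_0,1.2\vartheta/s]$, put $\underline x=s(\chi+zv)$ and $\underline y=M\underline x$, and define

$$\Omega_z=\{(x,a):x\ge\underline x,\ a\ge u^*\underline y^2/3\}.$$

By (10), $u^*\underline y^2/3\le d\mu\,\underline x^2$. At time $T_1$ the rescaled state is within $o(1)$ of the curve of Step 1. Since $\nu>2d\mu$, the state lies in the interior of $\Omega_{z_0}$.

We have $-d\underline x+u^*\underline y+sb=0$, and $M$ has nonnegative entries. So on the face $x_i=\underline x_i$ of $\Omega_z$,

$$\dot x_i\ge u^*\big[(1+\underline y_i^2/3)\tanh\underline y_i-\underline y_i\big]>0,$$

because $y\coth y<1+y^2/3$ for $y>0$. For small $s$ we have $s^2\le\underline x_i^2<\kappa/(2d\mu)$, and therefore

$$\kappa H(\underline x_i^2)\ge\tfrac12\min\{\kappa,\nu\underline x_i^2\}>d\mu\,\underline x_i^2 .$$

Thus $\dot a_i>0$ on the face $a_i=u^*\underline y_i^2/3$.

For fixed $s$, these inward velocities have a positive lower bound over the compact range of $z$. For small $\varepsilon>0$, the moving set $\Omega_{z_0+\varepsilon(t-T_1)}$ therefore traps the trajectory until its index reaches $1.2\vartheta/s$. The final set is forward invariant, and for small $s$ it lies in $\{x\ge\vartheta v\}$.

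Finally, fix $s$ and decrease $u$ slightly. The state at $T_1$ remains in $\Omega_{z_0}$ by continuous dependence. The velocities change by at most $u^*-u$, so Step 3 still applies. ∎

**Corollary V.1.1.** *In the limit of Theorem V.1, predicting the direction of an agreement cascade is PosSLP-hard, and deciding whether input signs can be chosen to produce a given direction is NP-hard. Both hold under the promise that a cascade occurs. On these instances, the cascade selects the option opposite to the one favored at constant attention.*

*Proof.* Use the reductions of Theorem IV.7 with the compiled polynomial negated, and apply Theorem V.1. Comparison with Theorem IV.4 gives the last claim. ∎

These results concern exact ties and small inputs, where how small depends on the graph. They leave the first-order rule of [1] intact whenever $\langle w,b\rangle\ne0$. It remains open whether the largest finite order is $2^{\Theta(N)}$, and how hard it is to predict a cascade at a prescribed input magnitude.
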